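\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[A statistical characterization of balanced staged trees]
{A statistical characterization of square-free balanced staged trees among all exponential families}
\author{Claude}
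\date{Autonomous unpublished manuscript}

\begin{abstract}
Akaike's criterion penalizes a model by its dimension. When the model is misspecified, the appropriate penalty is Takeuchi's trace.
We determine all full, finite-dimensional exponential families, discrete or continuous, for which the two penalties always agree: the canonical statistic must take finitely many values and follow a square-free balanced staged tree.
These are also the only full exponential families in which an efficient fitted distribution can have bias $o(1/N)$, and the only finite ones on which classical iterative proportional scaling can terminate for generic data.
Among hierarchical models they are the decomposable ones.
We deduce that, among all closed models on a finite set with no two proportional cells, they are the only ones whose minimum variance unbiased estimator exists and stays in the closure of the model for infinitely many sample sizes.
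\end{abstract}

\maketitle

\section{Introduction}

Decomposable models can be recognized in many ways. Among undirected graphical models they are those with a rational maximum likelihood estimator (MLE) \cite{GMS06}. Among DAG models they are the linear exponential families \cite{GHKM01}. Duarte and Solus \cite{DS21} showed that a DAG model is decomposable exactly when its staged tree \cite{SA08} is balanced in the sense of \cite{DG20}. They proposed balanced staged trees as the context-specific form of decomposability, and asked whether these trees inherit the statistical advantages of decomposable models. All of these characterizations start from a graph or a tree. We ask whether a statistical property can produce the tree when none is given.

Our main result, Theorem~\ref{thm:main}, gives three such properties. It applies to every full exponential family of finite dimension $d$, with no assumption on the sample space or on the form of the MLE. Each of the following holds if and only if the canonical statistic follows a square-free balanced staged tree.
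\begin{itemize}
\item Akaike's penalty $d$ \cite{A74} equals Takeuchi's penalty \cite{T76} under every misspecification.
\item Some efficient estimator with values in the family estimates all probabilities with bias $o(1/N)$.
\item The statistic takes finitely many values, and classical iterative proportional scaling, for some choice of partitions, reaches the MLE in finitely many steps.
\end{itemize}
It is enough to assume each property on a set of positive measure. Thus there is a dichotomy. Either the fitted distribution is exactly unbiased at every sample size, or it has a bias of order $1/N$ that no adjustment of the parameter, such as that of \cite{F93}, can remove without losing efficiency. Section~\ref{sec:consequences} draws consequences for hierarchical models, for arbitrary models on a finite set, and for stratified staged trees.

The closest earlier results are the following. Mano \cite{M25} uses \cite{GMS06} to show that, for graphical models, the MLE equals the minimum variance unbiased estimator only in the decomposable case. Finite termination of proportional scaling is classical for decomposable models \cite{H74}, and is posed as a general problem in \cite[Chapter 7]{DSS09}. Coons, Langer and Ruddy \cite{CLR22} give a sufficient condition for it and relate that condition to balanced stratified trees. Our theorem gives a converse at the level of models. The obstruction in Lemma~\ref{lem:local} is the mixture mean curvature that appears in Komaki's work on prediction \cite{K96}; we determine when it vanishes. Rational MLEs are described in general in \cite{H14,DMS21}, and for classes of log-linear models in \cite{CS20,DDPS21}. Rationality alone does not imply our conditions (Example~\ref{ex:fail}).

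The proof has two parts. We first turn the statistical hypothesis into a linear system of differential equations, whose solutions force a finite sample space and a product formula for the MLE. We then use unique factorization to find a last stage of the tree, in analogy with Dirac's simplicial vertex of a chordal graph \cite{D61}. We do not classify the curved models with an unbiased MLE. Example~\ref{ex:seven} shows that this class is larger.

\section{Staged trees and exponential families}

For a finite set $X$, let $\Delta_X^\circ$ be the set of positive probability vectors on $X$. For $u\in\R^X$ and $B\subseteq X$, put $u(B)=\sum_{x\in B}u_x$ and $|u|=u(X)$. The indicator of $B$ is $\one_B$, and $e_x=\one_{\{x\}}$.

\begin{definition}
A \emph{staged tree} $\TT$ is a finite rooted tree with labeled edges, subject to three conditions. Every inner node has at least two children. The edges leaving a node have distinct labels. The label sets at two inner nodes are equal or disjoint.

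Nodes with the same label set form a \emph{stage}. The tree is \emph{square-free} if no root-to-leaf path meets a stage twice. It is \emph{stratified} if all leaves have the same depth and each stage lies at a single depth.
\end{definition}

Let $X$ be the set of leaves. Choose a positive probability vector on the labels of each stage, and give each leaf the product of the values on its path. The resulting distributions form the model $\MM_\TT\subseteq\Delta_X^\circ$.

For a node $v$, let $t(v)$ be the sum, over the paths from $v$ to a leaf, of the product of the labels, viewed as indeterminates. The tree is \emph{balanced} if
\[
t(v_i)\,t(w_j)=t(w_i)\,t(v_j)\quad\text{for all }i,j
\]
whenever $v,w$ share a stage and $v_i,w_i$ are their children along the $i$th label $s_i$.

For a label $s$, let $B_s$ be the set of leaves whose path contains $s$. Let $L_\TT\subseteq\R^X$ be the span of the constants and the $\one_{B_s}$. The next lemma is a form of the criterion in \cite{DG20}; see also \cite{GLM20}.

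\begin{lemma}\label{lem:balanced}
A square-free staged tree is balanced if and only if $\MM_\TT=\{p\in\Delta_X^\circ:\log p\in L_\TT\}$.
\end{lemma}

\begin{proof}
The right side consists of the distributions obtained by giving the labels arbitrary positive values and normalizing the path products. It contains $\MM_\TT$. Such a distribution moves from $v$ to $v_i$ with probability $s_it(v_i)/t(v)$, where $t(v)=\sum_is_it(v_i)$. So it lies in $\MM_\TT$ exactly when $(t(v_i))_i$ and $(t(w_i))_i$ are proportional for all $v,w$ in a common stage.
\end{proof}

\subsection{Exponential families}
Throughout, \emph{exponential family} means a full family of finite dimension. We identify it with the laws of its minimal canonical statistic, so the original sample space is arbitrary. Thus
\[
\MM=\{P_\theta:\theta\in\Theta\},\qquad dP_\theta(x)\propto e^{\theta\cdot x}\,d\nu(x).
\]
Here $\nu$ is a measure on $\R^d$ that is not carried by an affine hyperplane, and $\Theta\neq\emptyset$ is the interior of the set where its Laplace transform is finite. Let $X$ be the support of $\nu$, and let $L$ be the space of restrictions to $X$ of affine functions. Write $m_\theta$ and $\Sigma_\theta$ for the mean and covariance of $P_\theta$.

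\begin{definition}
If $Q$ is a distribution on $X$ with mean $m_\theta$ and finite covariance, \emph{Takeuchi's penalty} is
\[
\tau(Q)=\tr\bigl(\Sigma_\theta^{-1}\Cov Q\bigr).
\]
We call $Q$ a \emph{perturbation} of $P_\theta$ if moreover $dQ/dP_\theta$ is bounded.
\end{definition}

When the data come from $Q$, the number $\tau(Q)$ is the asymptotic optimism of the maximized log-likelihood \cite{T76}. Akaike's criterion replaces it by $d$.

\begin{definition}\label{def:efficient}
Let $\widehat P_N$ be a probability measure computed from $N$ independent observations of $P_\theta$. Let $A_{N,\epsilon}$ be the event that $\widehat P_N=P_{\theta_N}$ for some $\theta_N$ with $\|\theta_N-\theta\|\le\epsilon$. The estimator is \emph{efficient at $\theta$} if, for every small $\epsilon>0$,
\[
\Pr(A_{N,\epsilon})=1-o(1/N)
\quad\text{and}\quad
N\,\E\bigl[(\theta_N-\theta)(\theta_N-\theta)^T\one_{A_{N,\epsilon}}\bigr]\to\Sigma_\theta^{-1}.
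\]
\end{definition}

Suppose now that $X$ is finite. Then $\MM=\{p\in\Delta_X^\circ:\log p\in\log\nu+L\}$, and every subspace $L\subseteq\R^X$ that contains the constants and separates points arises in this way. For a nonzero table $u\ge0$, the MLE $\hat p(u)$ is the unique point of the closure $\overline\MM$ for which $q(u)=|u|\,\hat p(u)$ satisfies
\begin{equation}\label{eq:birch}
\langle f,q(u)\rangle=\langle f,u\rangle\quad\text{for all }f\in L;
\end{equation}
see \cite[Theorem 4.8]{L96}. The map $q$ is homogeneous of degree one, and it is analytic on the positive orthant. The MLE is efficient at every $\theta$. Indeed, outside an exponentially unlikely event, $\theta_N$ is a smooth function of the sample mean with derivative $\Sigma_\theta^{-1}$ at $m_\theta$.

A \emph{scaling step} uses a partition of $X$ whose blocks $B$ all have $\one_B\in L$. Given $u>0$, it replaces $p_x$ by $p_x\,u(B)/(|u|\,p(B))$ for $x\in B$. \emph{Iterative proportional scaling} applies a sequence of scaling steps to the uniform distribution.

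\subsection{Splitting}
The following operation appends one stage to a tree.

\begin{definition}
Let $\MM'$ be an exponential family on a finite set $X'$, with space $L'$. Let $C\subseteq X'$ be nonempty with $\one_C\in L'$. Let $C^*=\{x^*:x\in C\}$ be a copy of $C$, and put $X=X'\sqcup C^*$. The \emph{splitting} of $\MM'$ along $C$ consists of the distributions
\[
p_x=p'_x\quad(x\in X'\setminus C),\qquad p_x=\rho p'_x,\quad p_{x^*}=(1-\rho)p'_x\quad(x\in C),
\]
where $p'\in\MM'$ and $0<\rho<1$.
\end{definition}

Let $\pi:X\to X'$ send $x^*$ to $x$ and fix $X'$. Since $\one_C\in L'$, the splitting is an exponential family with space $L=\pi^*L'\oplus\R\one_C$.

\begin{lemma}\label{lem:splitting}
Let $\MM$ be obtained from the model with one cell by $d$ splittings. Then:
\begin{enumerate}
\item[(a)] $\MM=\MM_\TT$ for a square-free balanced staged tree $\TT$;
\item[(b)] the MLE is unbiased at every sample size;
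\item[(c)] a fixed sequence of $d$ scaling steps takes every point of $\MM$ to $\hat p(u)$, for all $u>0$;
\item[(d)] $L^\perp$ is spanned by vectors of the form $e_x+e_y-e_{x'}-e_{y'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume the claims for $\MM'$, and let $\MM$ be its splitting along $C$.

(a) Attach two edges to each leaf in $C$, using the same two new labels at each. The new tree is square-free, its model is $\MM$, and $L_\TT=L$. Apply Lemma~\ref{lem:balanced}.

(b) Let $u'=\pi_*u$ be the merged table. The likelihood factors, so $\hat p(u)$ is given by $\hat p'(u')$ and $\hat\rho=u(C)/u'(C)$. If $u'(C)=0$, then $\hat p'(u')$ vanishes on $C$ by \eqref{eq:birch}, and $\hat\rho$ is not needed. Otherwise $\E[\hat\rho\mid u']=\rho$. Condition on $u'$ and use that $\hat p'$ is unbiased.

(c) The step with blocks $C$, $C^*$ and $X'\setminus C$ stays in $\MM$ and sets $\rho=\hat\rho$. Follow it by the steps for $\MM'$, pulled back by $\pi$. These fix $\rho$ and take $p'$ to $\hat p'(u')$.

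(d) The space $L^\perp$ contains $L'^\perp$ and the vectors $e_x+e_{y^*}-e_{x^*}-e_y$ with $x,y\in C$. These span it, since $\dim L^\perp=\dim L'^\perp+|C|-1$.
\end{proof}

\section{Balanced exponential families}

\begin{theorem}\label{thm:main}
Let $\MM$ be a full exponential family of dimension $d\ge1$ whose canonical statistic has support $X\subseteq\R^d$. The following are equivalent.
\begin{enumerate}
\item $X$ is finite, and $\MM=\MM_\TT$ for a square-free balanced staged tree $\TT$ with leaves $X$.
\item $\tau(Q)=d$ whenever $\tau(Q)$ is defined.
\item For every $\theta$ in a set of positive Lebesgue measure, $\tau-d$ does not take both signs on the perturbations of $P_\theta$.
\item For every $\theta$ in a set of positive Lebesgue measure, some estimator that is efficient at $\theta$ satisfies $\E\widehat P_N(A)=P_\theta(A)+o(1/N)$ for each event $A$.
\item $X$ is finite, and the MLE of the cell probabilities is unbiased at every sample size.
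\item $X$ is finite, and for every $u>0$ in a set of positive Lebesgue measure, some run of iterative proportional scaling reaches $\hat p(u)$ in finitely many steps.
\item $\MM$ is obtained from the model with one cell by $d$ splittings.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:fail}
For the Poisson family, $\tau(Q)$ is the variance of $Q$ divided by its mean. The Hardy--Weinberg family $(\rho^2,2\rho(1-\rho),(1-\rho)^2)$ has $\tau(Q)=1+f$, where $f$ is the inbreeding coefficient of $Q$. This family has a rational MLE, and it comes from the balanced tree that tosses one coin twice. So the word ``square-free'' cannot be dropped.
\end{example}

Every condition in the theorem will lead to the following formula. We say that $\MM$ has a \emph{product formula} if $X$ is finite and there are $\lambda_x>0$ and integers $m_B$, indexed by the nonempty sets $B\subseteq X$, such that
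\begin{equation}\label{eq:product}
q_x(u)=\lambda_x\prod_{B\ni x}u(B)^{m_B}\quad\text{for all }u>0.
\end{equation}

\subsection{From statistics to a product formula}
Put $k_\theta(x)=(x-m_\theta)^T\Sigma_\theta^{-1}(x-m_\theta)$, viewed as a function on $X$.

\begin{lemma}\label{lem:local}
Let $h$ be bounded and orthogonal to $L$ under $P_\theta$. Every estimator that is efficient at $\theta$ satisfies
\begin{equation}\label{eq:bias}
\lim_{N\to\infty}N\,\E\int h\,d\widehat P_N=\frac12\int hk_\theta\,dP_\theta.
\end{equation}
Each of the conditions $(3)$ and $(4)$ implies that $k_\theta\in L$ for all $\theta\in\Theta$, and this implies $(2)$.
\end{lemma}

\begin{proof}
The function $\theta'\mapsto\int h\,dP_{\theta'}$ and its gradient vanish at $\theta$. Its Hessian there is $\int h\,(x-m_\theta)(x-m_\theta)^TdP_\theta$. On $A_{N,\epsilon}$ the remainder in the second-order Taylor expansion is $O(\epsilon\|\theta_N-\theta\|^2)$. The complement of $A_{N,\epsilon}$ contributes $o(1/N)$. Letting $N\to\infty$ and then $\epsilon\to0$ gives \eqref{eq:bias}.

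If $Q$ has mean $m_\theta$, then $\tau(Q)=\int k_\theta\,dQ$. So the perturbations $(1\pm\epsilon h)P_\theta$ have $\tau=d\pm\epsilon\int hk_\theta\,dP_\theta$.

Hence, for $\theta$ in the set given by (3) or (4), we have $\int hk_\theta\,dP_\theta=0$ for every simple function $h$ orthogonal to $L$. A linear functional that vanishes on the common kernel of finitely many others is a combination of them. So there is $f\in L$ such that $k_\theta-f$ has integral zero over every event. By continuity, $k_\theta=f$ on $X$.

The quadratic polynomials that restrict to an element of $L$ form a linear space, and the coefficients of $k_\theta$ are analytic on the convex set $\Theta$. Thus $k_\theta\in L$ for all $\theta$. In that case $\int k_\theta\,dQ$ depends only on the mean of $Q$, so it equals $\int k_\theta\,dP_\theta=d$.
\end{proof}

We now pass to homogeneous coordinates. Put $a_x=(1,x)$ and $Z(\eta)=\int e^{\eta\cdot a_x}d\nu(x)$ for $\eta\in\R\times\Theta$. The map $\eta\mapsto\mu=\nabla Z(\eta)$ is a diffeomorphism onto an open cone $\Omega$. As a function of $\mu$, the matrix $V=\nabla^2Z$ is homogeneous of degree one. The Legendre transform $Z^*$ has $\nabla Z^*=\eta$ and $\nabla^2Z^*=V^{-1}$. Let $D_x$ be the derivative in $\mu$ along $a_x$, and put
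\[
K(x,y)=D_xD_yZ^*=a_x^TV^{-1}a_y.
\]
Then $K(x,x)=(1+k_\theta(x))/Z$, and $K$ is the reproducing kernel of $L$ for the measure $e^{\eta\cdot a_x}d\nu(x)$. If $X$ is finite and $\mu=\sum_xu_xa_x$, then $q_x(u)=\nu(x)e^{\eta\cdot a_x}$. In this case $K$ is the Jacobian matrix of $\log q$.

\begin{lemma}\label{lem:span}
Let $Y\subseteq X$ be a finite set that affinely spans $\R^d$, and put $\mu=\sum_{x\in Y}u_xa_x$. Suppose that, on an open set of vectors $u$,
\[
\bigl(K(x,y)\bigr)_{x,y\in Y}=\sum_j\frac{h_jh_j^T}{\langle h_j,u\rangle},
\]
where the $h_j\in\R^Y$ are nonzero and pairwise non-proportional. Then the $h_j$ span $L|_Y$.
\end{lemma}

\begin{proof}
The matrix has range $L|_Y$, so the span of the $h_j$ contains $L|_Y$. If $c\perp L|_Y$, then $\sum_j\langle h_j,c\rangle^2/\langle h_j,u\rangle=0$. The functions $1/\langle h_j,u\rangle$ are linearly independent, so $\langle h_j,c\rangle=0$ for all $j$.
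\end{proof}

\begin{lemma}\label{lem:pde}
Let $\Phi$ be smooth on a ball in $\R^Y_{>0}$, with second derivatives homogeneous of degree $-1$. Suppose that $\partial_x^2\partial_y\Phi=\partial_x\partial_y^2\Phi$ for all $x,y\in Y$. Then there are real numbers $m_B$ such that
\[
\Phi(u)-\sum_{\emptyset\ne B\subseteq Y}m_B\,u(B)\log u(B)
\]
is affine.
\end{lemma}

\begin{proof}
Let $r\ge\max(|Y|,2)$. By the hypothesis, a partial derivative of order $r$ depends only on the set $S$ of variables that it involves. Call it $\Phi_{S,r}$. For $B\neq\emptyset$ put
\[
G_{B,r}=\sum_{S\supseteq B}(-1)^{|S\setminus B|}\Phi_{S,r},
\qquad\text{so that}\qquad
\Phi_{S,r}=\sum_{B\supseteq S}G_{B,r}.
\]
Since $\partial_x\Phi_{S,r}=\Phi_{S\cup\{x\},r+1}$, we have $\partial_xG_{B,r}=\one_B(x)\,G_{B,r+1}$. So $G_{B,r}$ is a function of $u(B)$. By homogeneity it is a multiple of $u(B)^{1-r}$. It is therefore the $r$th derivative of $m_Bs\log s$ at $s=u(B)$, for a suitable $m_B$.

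With this choice, all derivatives of order $r$ of the difference in the statement vanish, so the difference is a polynomial. Its second derivatives are homogeneous of degree $-1$, hence zero.
\end{proof}

\begin{proposition}\label{prop:finite}
If $k_\theta\in L$ for all $\theta$, then $X$ is finite and $\MM$ has a product formula.
\end{proposition}

\begin{proof}
Since $D_x\eta=V^{-1}a_x$, differentiation under the integral gives, for $x\in X$,
\[
D_x\log\det V=\int K(x,y)K(y,y)\,e^{\eta\cdot a_y}d\nu(y)=K(x,x)=D_x^2Z^*.
\]
The second equality holds because $y\mapsto K(y,y)$ lies in $L$. Mixed derivatives of $\log\det V$ commute, so
\[
D_x^2D_yZ^*=D_xD_y^2Z^*\quad\text{for all }x,y\in X.
\]

Fix $\theta$. The mean $m_\theta$ is interior to the convex hull of $X$, hence to that of some finite $Y\subseteq X$. For every such $Y$, Lemma~\ref{lem:pde} applies to $\Phi(u)=Z^*(\sum_{x\in Y}u_xa_x)$ on some ball in $\R^Y_{>0}$. By Lemma~\ref{lem:span}, the indicators $\one_B$ with $m_B\ne0$ span $L|_Y$. So $d+1$ of them separate the points of $Y$, and $|Y|\le2^{d+1}$. As $Y$ may be enlarged at will, $X$ is finite.

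Take $Y=X$. Then $q_x=\nu(x)\exp(\partial_x\Phi)$ has the form \eqref{eq:product} with real exponents, first on a ball and then, by analyticity, on the orthant. Continue the identity $\sum_xq_x=|u|$ along a complex loop that winds once around the hyperplane $u(B)=0$ and around none of the others. The terms with $x\in B$ are multiplied by $e^{2\pi im_B}$, and the rest are unchanged. Since $\sum_{x\in B}q_x>0$, the number $m_B$ is an integer.
\end{proof}

We call a polynomial \emph{multiaffine} if it has degree at most one in each variable. The irreducible factors of such a polynomial are multiaffine and involve disjoint sets of variables. In particular, its nonzero coefficients are all equal if and only if the same holds for each factor.

\begin{proposition}\label{prop:ips}
Condition $(6)$ implies that $\MM$ has a product formula.
\end{proposition}

\begin{proof}
There are only countably many finite sequences of partitions. So one sequence works on a set of positive measure, and by analyticity it works for all $u>0$. Hence $q$ is rational, $\MM$ contains the uniform distribution, and the indicators of the blocks in this sequence span $L$.

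We use Horn uniformization (\cite{H14}, \cite[Theorem 1 and Proposition 23]{DMS21}), after absorbing the factor $|u|$. It states that a rational MLE has the form
\begin{equation}\label{eq:horn}
q_x(u)=c_x\prod_j\langle h_j,u\rangle^{h_j(x)},
\end{equation}
where the $h_j$ are nonzero, pairwise non-proportional integer vectors, each nonnegative or nonpositive. They lie in $L$ by Lemma~\ref{lem:span}. We must show that each $h=h_j$ is a multiple of an indicator.

Let $h\ge0$, and let $A$ be its zero set. At a general point of the hyperplane $\langle h,u\rangle=0$, the vector $q(u)$ is finite and supported on $A$. The rational identity $\sum_xq_xa_x=\sum_xu_xa_x$ then shows that the $a_x$ with $x\in A$ span a hyperplane of $\R^{d+1}$. So $A\ne\emptyset$, and the only elements of $L$ that vanish on $A$ are the multiples of $h$.

Suppose that every block meets $A$. Run the scaling steps with $u=\one_A+\epsilon\one_X$ and let $\epsilon\to0$. Every iterate tends to a positive vector, whereas $\langle h,\hat p(u)\rangle\to0$ by \eqref{eq:birch}. This is impossible. So some block $B$ misses $A$, and $h$ is a multiple of $\one_B$.

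Now let $h\le0$. Take a variable $z_B$ for each block, and put $z^x=\prod_{B\ni x}z_B$. These monomials are distinct, and $q$ fixes the vector $(z^x)_x$. Substitute this vector in \eqref{eq:horn}, for some $x$ with $h(x)\ne0$, and clear denominators. Every irreducible factor of $\sum_yh(y)z^y$ must divide $\sum_yh_i(y)z^y$ for some $h_i\ge0$. The latter polynomials are multiaffine with equal nonzero coefficients. So the nonzero values of $h$ are all equal.
\end{proof}

\subsection{From a product formula to a tree}

\begin{proposition}\label{prop:last}
An exponential family of dimension $d\ge1$ with a product formula is a splitting of an exponential family with a product formula.
\end{proposition}

\begin{proof}
Let $\BB=\{B:m_B\ne0\}$. By Lemma~\ref{lem:span}, the indicators of the sets in $\BB$ span $L$. Take a variable $z_B$ for each $B\in\BB$, and put
\[
z^x=\prod_{B\ni x}z_B,\qquad F_S=\sum_{x\in S}\lambda_xz^x\quad(S\subseteq X).
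\]
The monomials $z^x$ are distinct, and the vectors $(\lambda_xz^x)_x$ with $z>0$ form the cone over $\MM$. Let $\sigma$ be the substitution $z_B\mapsto u(B)^{m_B}$. By \eqref{eq:birch}, and because $q$ fixes the cone over $\MM$,
\begin{equation}\label{eq:two}
\sigma(F_B)=u(B)\quad(B\in\BB),\qquad z^x=\prod_{B\ni x}F_B^{m_B}\quad(x\in X).
\end{equation}
Writing $\partial_B=\partial/\partial z_B$, we also have
\begin{equation}\label{eq:cap}
F_{B\cap S}=z_S\,\partial_SF_B=z_B\,\partial_BF_S\qquad(B,S\in\BB).
\end{equation}

A \emph{component} is an irreducible factor of some $F_B$ with $B\in\BB$, other than a variable. We take components up to scalars, with positive coefficients. Since $z_B$ divides the multiaffine polynomial $F_B$, it occurs in no component of $F_B$. Let $\ord_Bf$ be the order of $\sigma(f)$ along $u(B)=0$. If $z_B$ does not occur in a polynomial $f$, then $\ord_Bf\ge0$.

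\smallskip
\emph{Step 1: each component has one owner.}
Let $g$ be a component. By \eqref{eq:two}, $\sigma(g)$ is a unit of the ring obtained from $\R[u]$ by inverting the forms $u(B)$. Hence
\[
\sigma(g)=c\prod_{B\in\BB}u(B)^{\ord_Bg}.
\]
Let $\alpha$ be a monomial of $g$. Then $g/\alpha$ is a linear combination of ratios $z^x/z^{x'}$. By \eqref{eq:two}, these ratios are unchanged if we apply $\sigma$ and then set $u_x=\lambda_xz^x$. Therefore
\[
\frac g\alpha=c\prod_{B\in\BB}F_B^{\ord_Bg}\prod_{B:\,z_B\mid\alpha}F_B^{-m_B}.
\]
No $F_B$ in the last product is divisible by $g$. Comparing multiplicities of $g$ gives
\[
\sum_{B:\,g\mid F_B}\ord_Bg=1.
\]
The terms are nonnegative integers, so exactly one is nonzero. We call the corresponding set the \emph{owner} of $g$.

Since $\ord_BF_B=1$ and $\ord_Bz_B=m_B$, each $B\in\BB$ owns exactly $1-m_B$ components. So either $m_B=1$, or $B$ owns at least two components.

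\smallskip
\emph{Step 2: if $S$ owns $g$, then $\sigma(g)=c\,u(S)$.}
Let $B\ne S$. We show that $\ord_Bg=0$.

First suppose that $z_B$ does not occur in $g$ and that $\ord_Bg>0$. By Step 1, $g\nmid F_B$. Write $F_S=F_{S\setminus B}+F_{S\cap B}$. Both summands are divisible by $g$. The first is free of $z_B$, so it has positive order.

If the second summand is nonzero, then $z_S$ occurs in $F_B$. It does not divide $F_B$, since $F_{S\cap B}\ne F_B$. So $z_S$ occurs in a component $g'$ of $F_B$, and \eqref{eq:cap} gives
\[
F_{S\cap B}=(F_B/g')\,z_S\,\partial_Sg'.
\]
Here $\ord_B(F_B/g')\ge0$ by Step 1. The polynomial $\partial_Sg'$ is free of $z_B$ and divisible by $g$. Thus the second summand also has positive order. This contradicts $\ord_BF_S=0$.

If $z_B$ occurs in $g$, then it does not occur in $F_S/g$, and $\ord_Bg=-\ord_B(F_S/g)\le0$. So far we have shown that
\begin{equation}\label{eq:sigma}
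\sigma(g)=c\,u(S)\prod_{B:\,z_B\text{ occurs in }g}u(B)^{\ord_Bg},
\qquad\text{with all }\ord_Bg\le0.
\end{equation}

Fix a monomial $\beta$ of $F_S/g$, and let $G$ be the set of $x$ for which $z^x$ is a monomial of $g\beta$. Since $z_S\mid\beta$, the set $G$ is cut out of $X$ by fixing the values of the $\one_B$ with $z_B$ not in $g$. So for each $x\notin G$, some function $\one_B$ or $1-\one_B$ in $L$ vanishes on $G$ and is positive at $x$.

Let $u$ tend to a vector with support $G$. By \eqref{eq:birch}, $q_x(u)\to0$ for $x\notin G$. Hence $\sigma(F_G)=u(G)$ for all $u$ with support $G$. Now $F_G$ is a constant multiple of $g\beta$, and on such vectors $u(S)$ and $\sigma(\beta)$ are powers of $u(G)$. So the product in \eqref{eq:sigma} restricts to a constant times a power of $u(G)$. Each $B$ in that product meets $G$ in a nonempty proper subset, and no exponent is positive. By unique factorization, all the exponents vanish.

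\smallskip
\emph{Step 3: there are distinct $C,C^*\in\BB$ with $m_C=m_{C^*}=1$ such that $F_X$ depends on $z_C$ and $z_{C^*}$ only through their sum.}
If there are no components, every set in $\BB$ is a singleton. Then $q(u)=u$ and $F_X=\sum_xz_{\{x\}}$, so any two singletons will do.

Otherwise choose a component $g$ with the fewest variables, and let $S$ be its owner. Suppose that $z_B$ occurs in $g$ and $m_B\neq1$. Then $B$ owns two components, and one of them, say $g'$, is free of $z_S$. By \eqref{eq:cap}, $g'$ divides
\[
z_S\,\partial_SF_B=(F_S/g)\,z_B\,\partial_Bg.
\]
The polynomial $F_S/g$ is free of $z_B$, and $\ord_B(F_S/g)=0$ by Step 2. Since $\ord_Bg'=1$, it is not divisible by $g'$. So $g'$ divides $\partial_Bg$, and $g'$ has fewer variables than $g$. This is a contradiction.

Thus $m_B=1$ for every variable $z_B$ of $g$. Since $g$ has positive coefficients and $\sigma(g)=c\,u(S)$, it follows that
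\[
g=\sum_{i=1}^rc_iz_{C_i},\qquad r\ge2,\qquad\sum_ic_i\one_{C_i}=c\one_S.
\]
So each $C_i$ lies in $S$. Each $x\in S$ lies in exactly one $C_i$, because $g$ divides $F_S$. Hence all $c_i$ equal $c$. Now $F_X=F_{X\setminus S}+g\cdot(F_S/g)$, and the $z_{C_i}$ occur only in the factor $g$. Take $C=C_1$ and $C^*=C_2$.

\smallskip
\emph{Step 4: removing the last stage.}
By Step 3, the sets $C$ and $C^*$ are disjoint. There is a bijection $x\mapsto x^*$ between them that preserves $\lambda$ and membership in every other set of $\BB$. Let $\MM'$ be the family on $X\setminus C^*$ parametrized by the $\lambda_xz^x$. Then $\MM$ is its splitting along $C$, with $\rho=z_C/(z_C+z_{C^*})$.

The likelihood factors, so the MLE of $\MM'$ is obtained by adding $q_x$ and $q_{x^*}$. This replaces the factor $u(C)$ by $u(C)+u(C^*)$, which is the count of $C$ in the merged table. Every other factor $u(B)$ is the merged count of $B\setminus C^*$. So $\MM'$ has a product formula.
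\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
By Proposition~\ref{prop:last} and induction on $d$, a product formula implies (7). By Lemma~\ref{lem:splitting}, (7) implies (1), (5) and (6). Since the MLE is efficient, (5) implies (4). Lemma~\ref{lem:local} shows that (4) implies (2), and clearly (2) implies (3).

It remains to derive a product formula from each of (1), (3) and (6). For (3), combine Lemma~\ref{lem:local} with Proposition~\ref{prop:finite}. For (6), use Proposition~\ref{prop:ips}. For (1), the tree is square-free, so the MLE of a label $s$ is $u(B_s)/u(B)$, where $B$ is the set of leaves whose path meets the stage of $s$. Multiplying along a path gives \eqref{eq:product}. \qed

\section{Consequences for discrete models}\label{sec:consequences}

Consider a hierarchical log-linear model in which every variable has at least two states and occurs in some generator.

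\begin{corollary}
Such a model satisfies the conditions of Theorem~\ref{thm:main} if and only if it is decomposable. Otherwise, at almost every parameter, every efficient estimator has bias of exact order $1/N$ on some event, and Akaike's penalty is too small for some perturbations and too large for others.
\end{corollary}

\begin{proof}
A decomposable model has a balanced stratified tree by \cite[Theorem 3.1]{DS21}, and stratified trees are square-free.

Conversely, assume (7). Join two variables if they occur in a common generator. Suppose that $e_x+e_y-e_{x'}-e_{y'}\in L^\perp$. Then $x',y'$ arise from $x,y$ by exchanging some of the coordinates in which $x$ and $y$ differ. Of two such coordinates that are adjacent, both or neither are exchanged. So the vector has zero margin on every clique. By Lemma~\ref{lem:splitting}(d), the model is graphical. Its MLE is rational, so it is decomposable by \cite[Theorem 4.4]{GMS06}.

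For a model that is not decomposable, $k_\theta\notin L$ for almost all $\theta$. The last assertion then follows from the proof of Lemma~\ref{lem:local}, where ``exact order $1/N$'' means that $N$ times the largest bias over events is bounded away from zero.
\end{proof}

Next we drop the assumption that the model is an exponential family. An estimator of the cell probabilities is \emph{UMVU} if each coordinate is unbiased and has minimum variance among unbiased estimators at every point of the model.

\begin{theorem}\label{thm:umvu}
Let $X$ be finite. Let $\MM$ be any nonempty relatively closed subset of $\Delta_X^\circ$ on which no ratio $p_x/p_y$ with $x\ne y$ is constant. A UMVU estimator with values in $\overline\MM$ exists for infinitely many sample sizes if and only if $\MM$ is the model of a square-free balanced staged tree. In that case the MLE is UMVU at every sample size.
\end{theorem}

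\begin{proof}
For such a tree the MLE is unbiased by Theorem~\ref{thm:main}. It is a function of a complete sufficient statistic, so it is UMVU by the Lehmann--Scheff\'e theorem.

Conversely, let $\delta(u)$ be UMVU at sample size $N$. Each $\delta_x$ is uncorrelated with every unbiased estimator of zero. So multiplication by $\delta_x$ preserves the space of such estimators, an observation due to Bahadur \cite{B57}. Apply this to $u-N\delta(u)$ and to polynomials in $\delta$. For each value $r$ of $\delta$, we obtain
\[
\E_p[u\mid\delta=r]=Nr\quad\text{for all }p\in\MM.
\]

Let $f=\log p'-\log p$ with $p,p'\in\MM$. The two conditional laws of $u$ differ by the exponential tilt $e^{\langle f,u\rangle}$. This tilt strictly increases the mean of $\langle f,u\rangle$ unless that variable is constant. Therefore $\langle f,u-N\delta(u)\rangle=0$ for all tables $u$ of size $N$.

Let $L$ be the span of the constants and all such $f$. It separates points, so it defines an exponential family $\widetilde\MM\supseteq\MM$. If $\delta$ takes values in $\overline\MM$, then by \eqref{eq:birch} it is the MLE of $\widetilde\MM$. As $N\to\infty$, these estimates approximate every point of $\widetilde\MM$. So $\MM=\widetilde\MM$.

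The MLE is unbiased for infinitely many $N$, so the limit in \eqref{eq:bias} is always zero. Hence $k_\theta\in L$ for all $\theta$, and Theorem~\ref{thm:main} applies. (The case $|X|=1$ is trivial.)
\end{proof}

For stratified trees, which include the trees of DAG models, one sample size is enough.

\begin{theorem}\label{thm:stratified}
Fix $N\ge2$. A stratified staged tree is balanced if and only if some choice of MLE in $\overline{\MM_\TT}$ is unbiased at sample size $N$. In particular, a DAG model has such an MLE if and only if the DAG is perfect.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:main}. For the other, let $\delta$ be an unbiased MLE. By continuity it is unbiased on $\overline{\MM_\TT}$. We show by induction that the truncation $\TT_j$ at depth $j$ is balanced. This is trivial for $j=0$.

Assume that $\TT_j$ is balanced. We claim that $\one_S\in L_{\TT_j}$ for each stage $S$ at depth $j$. Otherwise, by Theorem~\ref{thm:main} and Lemma~\ref{lem:splitting}(d), there is a vector $e_x+e_y-e_{x'}-e_{y'}\in L_{\TT_j}^\perp$ for which $\{x,y\}$ and $\{x',y'\}$ meet different sets of stages. After renaming, some stage $S$ contains $x'$ but neither $x$ nor $y$.

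Take a table $u$ whose paths all pass through $x$ or $y$, and which uses both. Then $\delta(u)$ gives positive probability to $x$ and to $y$. It also gives positive probability to $x'$, because $p_xp_y=p_{x'}p_{y'}$ on the closure of the model. So $\delta(u)$ gives positive probability to $B_s$ for some label $s$ of $S$. Choose $p\in\overline{\MM_\TT}$ with $s$ equal to zero and all other labels positive. Then $u$ has positive probability while $p(B_s)=0$. This contradicts unbiasedness and proves the claim.

Now give the labels of $\TT_{j+1}$ arbitrary positive values. Summing out the last level multiplies the path products of $\TT_j$ by a factor that is constant on each stage. By the claim and Lemma~\ref{lem:balanced}, the normalized result lies in $\MM_{\TT_j}$. The last transition probabilities agree within stages. So $\TT_{j+1}$ is balanced by Lemma~\ref{lem:balanced}.

The statement on DAGs follows from \cite[Theorem 3.1]{DS21}.
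\end{proof}

\begin{example}\label{ex:seven}
Toss two independent coins, and toss a third unless both show tails. This square-free tree has seven leaves and is not stratified. Its model has dimension three, but the logarithms of its points, together with the constants, span a space of dimension five. So it is not an exponential family.

Nevertheless its MLE is unbiased. If the third coin is never tossed, the fitted distribution is concentrated on two tails, so the proof of Lemma~\ref{lem:splitting}(b) applies. Thus minimum variance is needed in Theorem~\ref{thm:umvu}, and stratification is needed in Theorem~\ref{thm:stratified}.
\end{example}

\section{Future Directions in Statistics}

Example~\ref{ex:seven} points to a second generalization of decomposability. The proof of Lemma~\ref{lem:splitting}(b) only needs the fitted probability of $C$ to vanish whenever $C$ is unobserved. Splitting along such sets produces curved models with an unbiased MLE. Does every model with an unbiased MLE at all sample sizes, and no proportional cells, arise in this way? We have proved this only for exponential families and for stratified trees.

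It would also be useful to classify the curved families for which Takeuchi's penalty equals the dimension. Linear families have this property, because the negative Hessian of each observation's log-likelihood is the outer product of its score. A classification would have to account for both these families and the staged trees found here.

\end{document}
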